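# Uniqueness criterion for hedging path-dependent options with permanent market impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hedging of a square-integrable path-dependent option in the Bachelier model with temporary impact $\eta$ and permanent impact $\nu$, under a mean-quadratic variation criterion with risk aversion $\lambda$. We use the weak formulation and assume $0<\nu<\sqrt{2\eta\lambda\sigma^2}$, a condition that does not involve the option. The problem is not concave in general. We prove that the optimal hedge is unique if and only if the indifference price is differentiable in the initial inventory, hence for all but countably many inventories. No continuity of the payoff and no bound on its Gamma are needed. Optimal hedges from different inventories never cross. Whenever the optimal hedge is unique, it is the limit of the optimal hedges of the regressed signature payoffs. Exceptional inventories do occur: for zero drift, we construct a signature payoff that has at least two optimal hedges and whose price has a kink.

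**Keywords:** path-dependent options, permanent market impact, non-concave stochastic control, path-signatures, uniqueness.

## 1 Introduction

A trader who hedges a large option position moves the price of the underlying. Temporary impact only makes her trades more expensive. Permanent impact also changes the payoff she owes and the delta she tracks. She can then reduce her hedging error either by moving her inventory towards the delta or by moving the delta towards her inventory. Near a strike or a barrier the second effect can dominate, and her criterion ceases to be concave. It is then unclear whether there is a single optimal hedge for a numerical method to approximate.

Known uniqueness results avoid this situation. Without permanent impact the problem is strictly concave, see Bank, Soner and Voß (2017) for general payoffs and Ekren and Nadtochiy (2022) for European payoffs under exponential utility. With permanent impact, Almgren and Li (2016) and Guéant and Pu (2017) study Hamilton–Jacobi–Bellman equations for European options. Exact replication of European options is treated by Bouchard, Loeper and Zou (2017) under a Gamma constraint, and by Itkin and Sánchez-Betancourt (2026) for monotone convex payoffs.

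Our starting point is Abi Jaber, Hainaut and Motte (2025), hereafter AHM, who extend the Almgren–Li problem to signature payoffs. Their Theorem 5.5 gives a unique optimal hedge under a monotonicity condition. They verify it when $\nu=0$, and when the delta is affine with a suitably bounded Gamma. Their Theorem 5.9 gives a feedback formula, provided that a Riccati system on the tensor algebra has a solution with convergent signature series. Calls, barriers and look-backs are handled numerically, by regression on signature payoffs.

Abi Jaber, Attal and Sotnikov (2026a,b) have since solved such Riccati systems when the control problem reduces to a Laplace transform. There the expansions converge locally. The hedging problem is not covered, because the inventory is a second state variable that carries no noise. Other signature methods parametrize the control directly, see Bank et al. (2025) and, in the linear-quadratic case, Aqsha, Bank and Sánchez-Betancourt (2026).

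We show that, for every square-integrable payoff, uniqueness is decided by one function of one real variable: the price as a function of the initial inventory. The idea is to identify a strategy with the law it gives to the quoted price. When this law is fixed, the cost is a quadratic polynomial in the inventory, however irregular the payoff. Two laws can also be mixed, and mixing saves execution costs. If two optimal strategies began to separate, this saving would exceed the possible loss, unless the price had a kink.

Our results concern one asset, the weak formulation and the range $0<\nu<\sqrt{2\eta\lambda\sigma^2}$.

- **Uniqueness criterion.** The optimal hedge is unique exactly at the inventories where the indifference price is differentiable. There, every minimizing sequence converges (Theorem 4.1). For almost every inventory, a strategy with regret $\varepsilon$ is within order $\sqrt\varepsilon$ of the optimal hedge, in probability (Theorem 4.2).
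- **Feedback form and comparison.** Every optimal hedge satisfies a version of the AHM feedback formula that needs no Riccati equation. A trader who starts with more shares holds at least as many along almost every quoted path (Theorem 4.3).
- **Convergence of signature hedges.** Wherever the optimal hedge is unique, the optimal hedges of the regressed signature payoffs converge to it (Theorem 4.4).
- **A signature payoff with two optimal hedges.** For zero drift, some signature payoff has a price with a kink at the inventory $X_0=\Delta_0$ (Theorem 5.1). In contrast with the Laplace transform case, the value need not have even a local power series expansion.

The criterion is modelled on a classical fact of the calculus of variations: minimizers are unique exactly where the value function is differentiable (Cannarsa and Sinestrari, 2004, Chapter 6). That fact uses a smooth Lagrangian and differentiability in the whole state. Here the state contains a path, the data are only measurable, and one scalar derivative suffices. Our exchange argument is related to the crossing lemma of Aubry and Le Daeron (1983). Our summation over scales follows the idea of the logarithmic estimates of Crippa and De Lellis (2008).

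Section 2 presents the model and Section 3 collects the facts on signatures that we use. Section 4 states the main results, Section 5 gives the counterexample, and Section 6 contains the proofs.

## 2 Bachelier model with temporary and permanent impact

Fix $T,\sigma,\eta,\lambda>0$ and $\mu\in\mathbb R$, and put $\kappa:=\lambda\sigma^2$. A trader with initial inventory $x$ and trading speed $\theta$ holds $X_t=x+\int_0^t\theta_sds$ shares. The quoted price follows
$$dP_t=(\mu+\nu\theta_t)\,dt+\sigma\,dW_t,\qquad P_0=S_0, \tag{2.1}$$
and she trades at $P_t+\eta\theta_t$. **Throughout the paper we assume**
$$0<\nu<\sqrt{2\eta\kappa}. \tag{2.2}$$
This bound also appears in Proposition 5.16 of AHM. It holds in their experiments, where $\sqrt{2\eta\kappa}\approx0.0089$ and $\nu\le 0.0015$.

### 2.1 The weak formulation

Let $P$ be the coordinate process on $C([0,T])$. Let $\mathbb W$ be the law under which $(P-S_0)/\sigma$ is a standard Brownian motion, and $(\mathcal F_t)$ the augmented filtration. A *payoff* is any $H\in L^2(\mathbb W)$. Its Bachelier price $H_0$ and delta $\Delta$ are defined by
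$$H=H_0+\int_0^T\Delta_t\,dP_t .$$

A *strategy* is a probability $Q\ll\mathbb W$. Its density process $D^Q$ is continuous and, up to its first zero, solves
$$dD^Q_t=\sigma^{-2}D^Q_t(\mu+\nu\theta^Q_t)\,dP_t$$
for a unique progressive process $\theta^Q$. By Girsanov's theorem, (2.1) holds under $Q$ with $\theta=\theta^Q$ and a Brownian motion $W^Q$. A strategy is thus a trading rule based on the quoted path, together with the law it induces. We write $X^{x,Q}=x+\int_0^\cdot\theta^Q_sds$.

We use $\|Q-Q'\|=\sup_B|Q(B)-Q'(B)|$, and $|\cdot|_2$ for the norm of $L^2([0,T])$. By convention, $|\theta^Q-\theta^{Q'}|_2=\infty$ where $D^Q_TD^{Q'}_T=0$.

As in Lemma 5.1 of AHM, the marked-to-market P&L of a trader who is short the option is
$$R_t=V_0-H_0+\int_0^t(X_s-\Delta_s)\,dP_s-\eta\int_0^t\theta_s^2\,ds .$$
Maximizing $\mathbb E(R_T-\frac\lambda2[R,R]_T)$ amounts to minimizing
$$J(x,Q):=\mathbb E^Q\int_0^T\ell(X^{x,Q}_t-\Delta_t,\theta^Q_t)\,dt,$$
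where
$$\ell(y,\theta):=q(y,\theta)-\mu y,\qquad q(y,\theta):=\eta\theta^2-\nu\theta y+\tfrac\kappa2y^2 .$$
By (2.2) there are $c_0,c_1>0$ with
$$q(y,\theta)\ge c_0(y^2+\theta^2),\qquad \ell(y,\theta)\ge\tfrac{c_0}2(y^2+\theta^2)-c_1. \tag{2.3}$$
Hence $J(x,Q)$ is finite exactly when $\mathbb E^Q\int_0^T((\theta^Q_t)^2+\Delta_t^2)dt<\infty$. Such strategies are called *admissible*, and $\mathbb W$ is one of them. The value and the indifference price are
$$U(x):=\inf_QJ(x,Q),\qquad \pi(x):=H_0+U(x).$$
The *regret* of $Q$ at $x$ is $J(x,Q)-U(x)$. A sequence is *minimizing* at $x$ if its regret tends to zero.

### 2.2 Key observation on the initial inventory

Changing $x$ while keeping $Q$ fixed affects neither $\Delta$ nor $\theta^Q$. For admissible $Q$, this gives the exact expansion
$$J(x+s,Q)=J(x,Q)+s\,w(x,Q)+\tfrac{\kappa T}2s^2, \tag{2.4}$$
where the *marginal cost* is
$$w(x,Q):=\mathbb E^Q\int_0^Tg_t\,dt,\qquad g_t:=\kappa(X_t^{x,Q}-\Delta_t)-\mu-\nu\theta_t^Q .$$

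**Lemma 2.1.** *The function $U(x)-\kappa Tx^2/2$ is finite and concave. If $(Q^n)$ is minimizing at $x$, then $w(x,Q^n)$ is bounded and its limit points lie in $[U'_+(x),U'_-(x)]$.*

*Proof.* By (2.4) the function is an infimum of affine functions. Finiteness and boundedness follow from (2.3). For a limit point $\bar w$, (2.4) gives $U(x+s)\le U(x)+s\bar w+\kappa Ts^2/2$ for all $s$. Let $s\to0^\pm$. ∎

In particular, the set
$$\mathcal N:=\{x:\ \pi\text{ is not differentiable at }x\}$$
is at most countable. We call $x$ *regular* if
$$L(x):=\sup_{0<h\le1}h^{-2}\big(2U(x)-U(x+h)-U(x-h)\big)^+<\infty .$$
Regular points lie outside $\mathcal N$. Almost every point is regular, since concave functions are twice differentiable almost everywhere.

## 3 Reminder on signatures

The time-augmented signature $\hat{\mathbb P}_t$ is the family of iterated Stratonovich integrals of $(s,P_s)_{s\le t}$. A *signature payoff* of order $M$ is a linear combination of the coordinates of $\hat{\mathbb P}_T$ of order at most $M$. Such payoffs have all moments under $\mathbb W$. By the shuffle property, finite linear combinations of coordinates form an algebra. This algebra is stable under integration against $dt$ and $\circ\,dP$, see Section 3 of AHM.

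**Lemma 3.1.** *Signature payoffs are dense in $L^2(\mathbb W)$. If $\phi,\psi,\Phi$ are polynomials and $A_t=\int_0^t\phi(s)dP_s$, then $\int_0^T\psi(t)\Phi(A_t)\,dP_t$ is a signature payoff.*

*Proof.* The variables $\int_0^Tt^kdP_t$ are signature payoffs and span a dense subspace of the first Wiener chaos. Polynomials in them are therefore dense in $L^2(\mathbb W)$. The Itô integral in the statement equals $\int_0^T\psi\Phi(A)\circ dP-\frac{\sigma^2}2\int_0^T\psi\phi\,\Phi'(A)\,dt$. ∎

## 4 Mean-quadratic variation hedging with market impact

In this section $H\in L^2(\mathbb W)$ is arbitrary and (2.2) holds. All proofs are given in Section 6.

### 4.1 Uniqueness criterion

**Theorem 4.1.** *Let $x\in\mathbb R$.*

*(a) Exactly one optimal strategy $Q^x_+$ has marginal cost $\pi'_+(x)$, and exactly one optimal strategy $Q^x_-$ has marginal cost $\pi'_-(x)$. Any optimal strategies for inventories $y$ converge in total variation to $Q^x_+$ as $y\downarrow x$, and to $Q^x_-$ as $y\uparrow x$.*

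*(b) The following are equivalent:*

1. *$\pi$ is differentiable at $x$;*
2. *there is exactly one optimal strategy at $x$;*
3. *every minimizing sequence at $x$ converges in total variation.*

*In particular, these properties hold for all but countably many $x$.*

For $x\notin\mathcal N$, we write $Q^x$ for the optimal strategy and $\theta^x$ for its speed. Convergence in total variation implies convergence of the speeds in $L^2([0,T])$, in probability (Lemma 6.1). At regular points there is a rate.

**Theorem 4.2.** *Let $x$ be regular, and let $Q$ have regret at most $\varepsilon\in(0,\frac1{16}]$ at $x$. Then, for $4\le a\le\varepsilon^{-1/2}$,*
$$(Q+Q^x)\Big(|\theta^Q-\theta^x|_2>a\sqrt\varepsilon\Big)\le\frac{C(1+L(x))}{\log a},\qquad \|Q-Q^x\|\le\frac{C(1+L(x))}{\log(1/\varepsilon)} .$$
*The constant $C$ depends only on the model parameters and on an upper bound for $U(x)$.*

The exponent $1/2$ is the one that strong concavity would give, although here the bound holds in probability rather than in mean square.

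### 4.2 Feedback form and comparison

For an admissible $Q$ started from $x$, take continuous versions of
$$u_t:=\mathbb E^Q\Big(\int_t^T\ell(X_s-\Delta_s,\theta_s)\,ds\,\Big|\,\mathcal F_t\Big),\qquad w_t:=\mathbb E^Q\Big(\int_t^Tg_s\,ds\,\Big|\,\mathcal F_t\Big). \tag{4.1}$$
Every $Q$-martingale is a stochastic integral of $W^Q$ (Jacod and Shiryaev, 2003, Theorem III.5.24). Thus $du_t=-\ell\,dt+Z_t\,dW^Q_t$ for some process $Z$.

**Theorem 4.3.** *(a) Every optimal strategy is equivalent to $\mathbb W$ and satisfies*
$$\theta_t=\frac1{2\eta}\Big[\nu(X_t-\Delta_t)-\frac\nu\sigma Z_t-w_t\Big]. \tag{4.2}$$

*(b) If $Q$ is optimal at $x$ and $Q'$ is optimal at $y>x$, then $X^{x,Q}\le X^{y,Q'}$ on $[0,T]$, $\mathbb W$-a.s. Moreover, $X^{x,Q^x_-}\le X^{x,Q}\le X^{x,Q^x_+}$.*

Formula (4.2) is the feedback of Theorem 5.9 in AHM, with $Z/\sigma$ and $w$ in place of their two signature series. It is a necessary condition, and we do not claim that it is sufficient.

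### 4.3 Approximation by signature payoffs

**Theorem 4.4.** *Let $H^M\to H$ in $L^2(\mathbb W)$. Then the indifference prices satisfy $\pi^M(x)\to\pi(x)$ for every $x$. Suppose that $x\notin\mathcal N$ and that the regret of $Q^M$ at $x$, for the payoff $H^M$, tends to zero. Then $\|Q^M-Q^x\|\to0$, and $|\theta^{Q^M}-\theta^x|_2\to0$ in $Q^x$-probability.*

By Lemma 3.1, one may take for $H^M$ the $L^2(\mathbb W)$-projection of $H$ on signature payoffs of order $M$. This is the population version of Algorithm 1 in AHM. The theorem applies to their European, Asian, one-touch and look-back options. It does not assert that truncating their Riccati system gives a vanishing regret.

### 4.4 Link with the strong formulation

Consider any filtered probability space with a Brownian motion $W$. For a progressive $\theta$ with $\mathbb E\int_0^T\theta_t^2dt<\infty$, define $P^\theta$ by (2.1). Its law is absolutely continuous with respect to $\mathbb W$ (Liptser and Shiryaev, 2001, Theorem 7.4). The cost
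$$J(x,\theta):=\mathbb E\int_0^T\ell(X_t-\Delta_t(P^\theta),\theta_t)\,dt$$
is therefore well defined.

**Proposition 4.5.** *(a) One has $J(x,\theta)\ge U(x)$.*

*(b) If equality holds and $x\notin\mathcal N$, then $P^\theta$ has law $Q^x$ and $\theta=\theta^x(P^\theta)$.*

*(c) If $H\in L^r(\mathbb W)$ for some $r>2$, then the infimum of $J(x,\theta)$ over bounded $\theta$ equals $U(x)$.*

For signature payoffs, $\pi$ is thus the indifference price of AHM. For $x\notin\mathcal N$, any optimal control in their sense is given by the rule $\theta^x$. We do not claim that the optimal hedge is always adapted to the filtration of $W$ alone.

## 5 A signature payoff with two optimal hedges

The set $\mathcal N$ can be non-empty, even for a payoff that is a polynomial in the path.

**Theorem 5.1.** *Let $\mu=0$ and assume (2.2). There is a signature payoff with $\Delta_0=0$ that has at least two optimal strategies at $x=0$. Its indifference price satisfies $\pi'_+(0)<\pi'_-(0)$.*

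The payoff approximates
$$N\operatorname{sign}(P_{t_2}-P_{t_1})\,(P_T-P_{t_2}),\qquad 0<t_1<t_2<T. \tag{5.1}$$
For a large nominal $N$, the trader's own impact decides the sign. She can buy from the outset and make the future delta $+N$, or sell and make it $-N$. The two plans cost the same, and waiting costs more. The approximation is chosen so that early noise has too little effect on the payoff to make this choice for her.

A convergent signature expansion of the value function in time, price and inventory would restrict to a convergent power series in the inventory. For this payoff, no such series represents the value in any neighbourhood of $X_0=\Delta_0$.

## 6 Proofs

Unless stated otherwise, $C$ depends only on $(\mu,\sigma,\eta,\nu,\lambda,T)$ and on an upper bound for the costs of the strategies considered.

To *switch* from $R$ to $Q$ at a stopping time $\rho$, on an event of $\mathcal F_\rho$ where $D^Q_\rho>0$, means to replace $D^R_T$ by $D^R_\rho D^Q_T/D^Q_\rho$ on that event. The new strategy has speed $\theta^R$ before the switch and $\theta^Q$ after it.

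### 6.1 Comparing two strategies

Let $Q^0,Q^1$ be strategies started from $x^0,x^1$, with densities $D^i$, speeds $\theta^i$ and inventories $X^i$. Put
$$\bar Q=\tfrac12(Q^0+Q^1),\qquad p_t=\frac{D^1_t}{D^0_t+D^1_t},\qquad \varsigma=\inf\{t:|p_t-\tfrac12|\ge\tfrac14\}\wedge T .$$
The densities of $Q^0$ and $Q^1$ with respect to $\bar Q$ are $2(1-p)$ and $2p$. They lie in $[\frac12,\frac32]$ on $[0,\varsigma]$. On this interval, set
$$v=\theta^1-\theta^0,\qquad\delta=X^1-X^0 .$$
The speed of $\bar Q$ is $\bar\theta=(1-p)\theta^0+p\theta^1$, and Itô's formula gives the two-state filtering equation
$$dp_t=\tfrac\nu\sigma\,p_t(1-p_t)\,v_t\,dW^{\bar Q}_t .$$

Below, $\rho\le\varsigma$ is a stopping time and $e(\rho):=\bar{\mathbb E}\int_0^\rho v_t^2dt$. Since $\frac3{16}\le p(1-p)\le\frac14$ on $[0,\varsigma]$,
$$C^{-1}e(\rho)\le\bar{\mathbb E}(p_\rho-\tfrac12)^2\le Ce(\rho). \tag{6.1}$$
In particular $e(\rho)$ is finite.

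**Lemma 6.1.** *One has*
$$\bar Q(\varsigma<T)+e(\varsigma)\le C\|Q^1-Q^0\|,\qquad\|Q^1-Q^0\|\le\bar Q(\rho<T)+C\sqrt{e(\rho)}. \tag{6.2}$$
*If $\|Q^n-Q\|\to0$, then $|\theta^{Q^n}-\theta^Q|_2\to0$ in $Q$-probability, and $J(x,Q)\le\liminf_n J(x,Q^n)$ for all $x$.*

*Proof.* We have $\|Q^1-Q^0\|=\bar{\mathbb E}|2p_T-1|$ and $\bar{\mathbb E}(p_\varsigma-\frac12)^2\le\bar{\mathbb E}|p_T-\frac12|$. With (6.1) and Markov's inequality, this gives the first bound. For the second, split $\bar{\mathbb E}|2p_T-1|$ according to whether $\rho<T$.

The first bound, applied to $(Q,Q^n)$, gives the convergence of the speeds. Along a subsequence realizing the lower limit, we may assume that the densities converge $\mathbb W$-a.s. and the speeds converge $Q$-a.s. Apply Fatou's lemma under $\mathbb W$ to $D^{Q^n}_T\int_0^T(\ell+c_1)dt\ge0$. ∎

Now let $Q^0,Q^1$ be admissible, with $g^i,u^i,w^i$ as in (4.1). Suppose the trader holds $y$ shares at time $\rho$ and continues with $Q^i$. Her remaining cost is
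$$c^i(y)=u^i_\rho+w^i_\rho(y-X^i_\rho)+\tfrac k2(y-X^i_\rho)^2,\qquad k:=\kappa(T-\rho).$$
The function $c^0-c^1$ is affine, with slope
$$m_\rho:=w^0_\rho-w^1_\rho+k\delta_\rho .$$
By (2.3), and since $\bar Q\le2Q^i$ on $\mathcal F_\rho$,
$$\bar{\mathbb E}\int_0^\rho(g^i_t)^2dt+\bar{\mathbb E}(w^i_\rho)^2\le C. \tag{6.3}$$

Let $R\in\{Q^0,Q^1,\bar Q\}$, $y\in\mathbb R$ and $X=X^{y,R}$. For every $\mathcal F_\rho$-measurable $\alpha\in[0,1]$,
$$U(y)\le\mathbb E^R\Big(\int_0^\rho\ell(X_t-\Delta_t,\theta^R_t)\,dt+(1-\alpha)c^0(X_\rho)+\alpha c^1(X_\rho)\Big). \tag{6.4}$$
Indeed, one can follow $R$ until $\rho$ and then switch to the cheaper of $Q^0$ and $Q^1$. All terms are integrable, because the three measures are comparable on $\mathcal F_\rho$.

Write $r^i(s):=J(x^i+s,Q^i)-U(x^i+s)\ge0$.

**Lemma 6.2 (Exchange).** *For all $s^0,s^1\in\mathbb R$,*
$$\tfrac38\,\bar{\mathbb E}\big(m_\rho(\delta_\rho+s^1-s^0)\big)^-\le r^0(s^0)+r^1(s^1).$$

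*Proof.* Let $B=\{m_\rho(\delta_\rho+s^1-s^0)<0\}$. Apply (6.4) with $R=Q^0$, $y=x^0+s^0$, $\alpha=p_\rho1_B$. Apply it again with $R=Q^1$, $y=x^1+s^1$, $1-\alpha=(1-p_\rho)1_B$. This gives
$$0\le r^0(s^0)-\bar{\mathbb E}\big(2p_\rho(1-p_\rho)1_B\,(c^0-c^1)(X^0_\rho+s^0)\big),$$
$$0\le r^1(s^1)+\bar{\mathbb E}\big(2p_\rho(1-p_\rho)1_B\,(c^0-c^1)(X^1_\rho+s^1)\big).$$
Add the two inequalities, and use that $c^0-c^1$ has slope $m_\rho$ and $2p_\rho(1-p_\rho)\ge\frac38$. ∎

**Lemma 6.3 (Mixing).** *If $|\delta|\le h$ on $[0,\rho]$, then*
$$e(\rho)\le C\big(r^0(0)+r^1(0)+h^2+h\,\bar{\mathbb E}|m_\rho|\big).$$

*Proof.* For a pair of processes $f^0,f^1$, write $\hat f=(1-p)f^0+pf^1$. With $\ell^i=\ell(X^i-\Delta,\theta^i)$, we have
$$\tfrac12\big(J(x^0,Q^0)+J(x^1,Q^1)\big)=\bar{\mathbb E}\Big(\int_0^\rho\hat\ell_t\,dt+\hat u_\rho\Big).$$

Start $\bar Q$ from $\bar x=\frac12(x^0+x^1)$, and call its inventory $\bar X$. Since $d\hat X=\bar\theta\,dt+\delta\,dp$, we have $\bar X=\hat X-\mathcal M$, where $\mathcal M=\int_0^\cdot\delta\,dp$. By (6.1),
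$$\bar{\mathbb E}\mathcal M_{t\wedge\rho}^2\le Ch^2\min(1,e(\rho)). \tag{6.5}$$
As $\ell$ and $c^i$ are quadratic,
$$\ell(\bar X-\Delta,\bar\theta)=\hat\ell-p(1-p)\,q(\delta,v)-\mathcal M\hat g+\tfrac\kappa2\mathcal M^2$$
on $[0,\rho]$, and at time $\rho$,
$$(1-p)c^0(\bar X)+p\,c^1(\bar X)=\hat u+p(1-p)\big(m\delta-\tfrac k2\delta^2\big)-\mathcal M\hat w+\tfrac k2\mathcal M^2 .$$

Insert these identities in (6.4) with $R=\bar Q$, $y=\bar x$ and $\alpha=p_\rho$. By (6.3) and (6.5), the terms linear in $\mathcal M$ contribute at most $Ch\sqrt{e(\rho)}$, and the quadratic ones at most $Ch^2$. Lemma 2.1 gives $\frac12(U(x^0)+U(x^1))-U(\bar x)\le\kappa Th^2/8$. Therefore
$$\tfrac3{16}c_0\,e(\rho)\le\tfrac12\big(r^0(0)+r^1(0)\big)+\tfrac h4\bar{\mathbb E}|m_\rho|+Ch^2+Ch\sqrt{e(\rho)} .$$
Young's inequality absorbs the last term. ∎

For $h>0$, let $\rho_h:=\inf\{t\le\varsigma:|\delta_t|\ge h\}\wedge\varsigma$.

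**Lemma 6.4 (Doubling).** *Let $0<h_0\le\frac14$, $|\delta_0|\le h_0$ and $\Lambda\ge1$. Suppose that $e(\rho_h)\le\Lambda h^2$ for all $h\in[h_0,1]$. Then, for $4\le a\le1/h_0$,*
$$\bar Q\big(|\theta^1-\theta^0|_2>ah_0\big)\le\frac{C\Lambda}{\log a},\qquad\|Q^1-Q^0\|\le\frac{C\Lambda}{\log(1/h_0)} .$$

*Proof.* Let $n=\lfloor\log_4a\rfloor$, $h_j=2^jh_0$ and $\tau_j=\rho_{h_j}$. Then $h_n^2\le ah_0^2\le1/a$. The variable
$$\Sigma=\sum_{j=1}^nh_j^{-2}\int_0^{\tau_j}v_t^2\,dt$$
has mean at most $n\Lambda$.

On $\{|\delta_{\tau_n}|=h_n\}$, the process $|\delta|$ increases by $h_j/2$ between $\tau_{j-1}$ and $\tau_j$. Two applications of the Cauchy–Schwarz inequality give, on this event,
$$\Sigma\ge\sum_{j=1}^n\frac1{4(\tau_j-\tau_{j-1})}\ge\frac{n^2}{4T}.$$
The event therefore has probability at most $4T\Lambda/n$.

On the rest of $\{\tau_n<T\}$ we have $|p_{\tau_n}-\frac12|=\frac14$. By (6.1), this has probability at most $C\Lambda/a$. Thus $\bar Q(\tau_n<T)\le C\Lambda/\log a$. Markov's inequality also gives $\bar Q(\int_0^{\tau_n}v_t^2dt>a^2h_0^2)\le\Lambda/a$, and the first claim follows. For the second, take $a=1/h_0$ and use (6.2) with $\rho=\tau_n$. ∎

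### 6.2 Proof of Theorem 4.2

Let $x$ be regular, and let $Q^0,Q^1$ both have regret at most $\varepsilon$ at $x$. Fix $h\in[\sqrt\varepsilon,1]$ and $\rho=\rho_h$. Then $\delta_\rho+2h\ge h$ and $\delta_\rho-2h\le-h$. Apply Lemma 6.2 with $(s^0,s^1)=(-h,h)$ and with $(h,-h)$, and add. The marginal costs in (2.4) cancel, so
$$\tfrac38h\,\bar{\mathbb E}|m_\rho|\le\sum_{i=0,1}\big(r^i(h)+r^i(-h)\big)\le4\varepsilon+2(\kappa T+L(x))h^2 .$$
Lemma 6.3 yields $e(\rho_h)\le C(1+L(x))h^2$. Hence Lemma 6.4 applies with $h_0=\sqrt\varepsilon$.

It follows that every minimizing sequence at $x$ is Cauchy in total variation. Its limit is optimal by Lemma 6.1. Letting $\varepsilon\to0$ shows that two optimal strategies coincide. This constructs $Q^x$ at regular points, without using Theorem 4.1. The choice $(Q^0,Q^1)=(Q^x,Q)$ gives the stated bounds. ∎

### 6.3 Proof of Theorem 4.1

We approach a general point by regular ones. This requires an estimate that does not involve $L$.

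**Lemma 6.5.** *Let $z$ be regular and $x\ne z$. Let $(Q^n)$ be minimizing at $x$, with $w(x,Q^n)\to\bar w$. If $h_0:=|z-x|+|\bar w-U'(z)|\le\frac14$, then*
$$\limsup_n\|Q^n-Q^z\|\le\frac C{\log(1/h_0)},$$
*where $C$ depends only on the model parameters and on an upper bound for $U(x)$ and $U(z)$.*

*Proof.* We treat $x<z$. The other case follows by exchanging the indices and shifting $z$ to the left in Step 2. In Section 6.1, take $Q^n$ started from $x$ as strategy $0$, and $Q^z$ started from $z$ as strategy $1$. Let $\varepsilon_n$ be the regret of $Q^n$, and put $\tau=\inf\{t\le\varsigma:\delta_t=0\}$, with $\inf\emptyset=\infty$.

*Step 1: after the inventories meet.* On $\{\tau<\infty\}$, let $\tilde Q^n$ switch from $Q^n$ to $Q^z$ at $\tau$, and let $R^n$ switch from $Q^z$ to $Q^n$. With $F=1_{\{\tau<\infty\}}(u^0_\tau-u^1_\tau)$,
$$J(x,\tilde Q^n)=J(x,Q^n)-\mathbb E^{Q^n}F,\qquad J(z,R^n)=U(z)+\mathbb E^{Q^z}F .$$
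We have $F\ge0$, since otherwise switching only on $\{F<0\}$ would improve $Q^z$. Hence $\mathbb E^{Q^z}F\le3\,\mathbb E^{Q^n}F\le3\varepsilon_n$. So $(R^n)$ is minimizing at $z$, and $R^n\to Q^z$ by Section 6.2.

The density of $\tilde Q^n-Q^n$ is that of $R^n-Q^z$ multiplied by $-D^0_\tau/D^1_\tau$. Therefore
$$\|\tilde Q^n-Q^n\|\le3\|R^n-Q^z\|\to0. \tag{6.6}$$

*Step 2: before they meet.* Let $h\in[h_0,1]$ and $\rho=\rho_h\wedge\tau$, so that $0\le\delta\le h$ on $[0,\rho]$. Since $w(z,Q^z)=U'(z)$, we have $r^1(s)=o(s)$. Fix $s>0$ with $r^1(s)\le sh_0$. Take $n$ so large that
$$\varepsilon_n\le\min(sh_0,h_0^2),\qquad|w(x,Q^n)-U'(z)|\le h_0 .$$
Lemma 6.2 with $(s^0,s^1)=(0,s)$ gives $\bar{\mathbb E}m_\rho^-\le6h_0$.

Next we bound $\bar{\mathbb E}m_\rho$. Let $G^i=\int_0^\rho g^i_tdt+w^i_\rho$. Then
$$w(x,Q^n)=\bar{\mathbb E}\big(2(1-p_\rho)G^0\big),\qquad U'(z)=\bar{\mathbb E}(2p_\rho G^1).$$
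By (6.1) and (6.3), $|\bar{\mathbb E}(G^1-G^0)|\le h_0+C\sqrt{e(\rho)}$. As $g^1-g^0=\kappa\delta-\nu v$, it follows that $|\bar{\mathbb E}m_\rho|\le C(h+\sqrt{e(\rho)})$. Hence
$$\bar{\mathbb E}|m_\rho|=\bar{\mathbb E}m_\rho+2\bar{\mathbb E}m_\rho^-\le C\big(h+\sqrt{e(\rho)}\big).$$
Lemma 6.3 and Young's inequality now give $e(\rho_h\wedge\tau)\le Ch^2$ for all $h\in[h_0,1]$.

*Step 3.* The pair $(\tilde Q^n,Q^z)$ agrees with $(Q^n,Q^z)$ up to $\tau$, and its two speeds are equal after $\tau$. By Step 2, it satisfies the hypothesis of Lemma 6.4 with $\Lambda=C$. So $\|\tilde Q^n-Q^z\|\le C/\log(1/h_0)$ for large $n$, and (6.6) concludes. ∎

*Proof of Theorem 4.1.* Choose regular points $z_j\downarrow x$. Then $U'(z_j)\to U'_+(x)$. Let $(Q^n)$ be any minimizing sequence at $x$ with $w(x,Q^n)\to U'_+(x)$. Lemma 6.5 gives
$$\lim_j\,\limsup_n\|Q^n-Q^{z_j}\|=0 .$$
Thus all such sequences are Cauchy and have the same limit.

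Such sequences exist. If $y_n\downarrow x$ and $Q^n$ is optimal at $y_n$, for instance with $y_n=z_n$, then (2.4) and Lemma 2.1 show that $(Q^n)$ has both properties. Call the common limit $Q^x_+$. By Lemma 6.1 and (2.4),
$$J(x+s,Q^x_+)\le U(x)+sU'_+(x)+\tfrac{\kappa T}2s^2\qquad\text{for all }s .$$
So $Q^x_+$ is optimal and has marginal cost $U'_+(x)$. Any other such strategy defines a constant sequence of the above type, and therefore equals $Q^x_+$. The same argument from the left completes (a).

If $U$ is differentiable at $x$, Lemma 2.1 shows that every minimizing sequence is of the above type. This proves 1⇒3. Alternating between two optimal strategies proves 3⇒2. If $x\in\mathcal N$, then $Q^x_+$ and $Q^x_-$ have different marginal costs, which proves 2⇒1. ∎

### 6.4 Proof of Theorem 4.3

Let $Q$ be optimal at $x$, and write $Y=X-\Delta$.

*The feedback formula.* Let $\varphi$ be bounded and progressive. Suppose it vanishes after a stopping time up to which $\int Z^2dt$ and $G=\frac\nu\sigma\int\varphi\,dW^Q$ are bounded. The strategy with $Q$-density $\exp(sG_T-\frac{s^2}2[G]_T)$ has speed $\theta+s\varphi$. Its cost is differentiable in $s$, and the derivative at $0$ vanishes:
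$$0=\mathbb E^Q\Big(G_T\int_0^T\ell\,dt\Big)+\mathbb E^Q\int_0^T\Big((2\eta\theta_t-\nu Y_t)\varphi_t+g_t\int_0^t\varphi_r\,dr\Big)dt .$$
By the Itô isometry and Fubini's theorem, the right-hand side equals
$$\mathbb E^Q\int_0^T\varphi_t\Big(\frac\nu\sigma Z_t+2\eta\theta_t-\nu Y_t+w_t\Big)dt .$$
Take for $\varphi$ the sign of the bracket, stopped along a localizing sequence. This gives (4.2).

*Equivalence.* In this paragraph $C$ may depend on $x$ and $H$. Let $\zeta$ be the first zero of $D^Q$, and $\Pi_t=\mathbb E^{\mathbb W}(\int_0^T\Delta_s^2ds\,|\,\mathcal F_t)$. Switching to $\mathbb W$ cannot improve $Q$. Together with (2.3), this gives
$$|u_t|+w_t^2\le C(1+X_t^2+\Pi_t),\qquad t<\zeta .$$
By (4.2), the drift of $u$ under $\mathbb W$, before $\zeta$, is
$$-\ell-\frac{\mu+\nu\theta}{\sigma}Z=\eta\theta^2+\frac{2\eta\mu}\nu\theta+\Big(\theta+\frac\mu\nu\Big)w-\frac\kappa2Y^2\ \ge\ \frac\eta2\theta^2-C(1+X^2+\Pi+\Delta^2).$$
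Let $\tau_n$ be the first time at which $D^Q\le1/n$ or $\int(\theta^2+Z^2)dt\ge n$, capped at $T$. Put $f(t)=\mathbb E^{\mathbb W}\int_0^{t\wedge\tau_n}\theta_s^2ds$. Taking expectations,
$$f(t)\le C\Big(1+\mathbb E^{\mathbb W}X^2_{t\wedge\tau_n}+\mathbb E^{\mathbb W}\int_0^{t\wedge\tau_n}X_s^2\,ds\Big).$$
Use $X_t^2\le x^2+\gamma\int_0^t\theta_s^2ds+\gamma^{-1}\int_0^tX_s^2ds$ with $\gamma$ small, and $\mathbb E^{\mathbb W}X_{s\wedge\tau_n}^2\le2x^2+2Tf(s)$. We obtain $f(t)\le C+C\int_0^tf(s)ds$. Gronwall's lemma bounds $f(T)$ uniformly in $n$. Hence $\int_0^{\zeta\wedge T}\theta_t^2dt<\infty$ $\mathbb W$-a.s., and the stochastic exponential $D^Q$ does not vanish.

*Comparison.* Choose $z\in(x,y)\setminus\mathcal N$, and let $\tau$ be the first time at which $X^{x,Q}=X^{z,Q^z}$. The remaining costs of $Q$ and $Q^z$ at $\tau$ are equal, since otherwise a switch would improve one of them. Switching from $Q^z$ to $Q$ at $\tau$ is thus optimal at $z$. By uniqueness, the two speeds agree after $\tau$. So $X^{x,Q}\le X^{z,Q^z}$, and likewise $X^{z,Q^z}\le X^{y,Q'}$.

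The last claim follows by comparing $Q$ with optimal strategies for inventories tending to $x$ from either side, using Theorem 4.1(a) and Lemma 6.1. ∎

### 6.5 Proof of Theorem 4.4

A strategy may favour paths on which $H^M$ approximates $H$ poorly. The next lemma removes these paths by conditioning. It uses the link between entropy and drift of Föllmer (1985).

**Lemma 6.6.** *For all $K,\varepsilon>0$ there are $\Lambda,\gamma>0$ with the following property. Let $\|H-H'\|_{L^2(\mathbb W)}\le\gamma$, let $J'$ be the cost for $H'$, and suppose $J'(x,Q)\le K$. Then there is a strategy $\tilde Q$ with*
$$D_T^{\tilde Q}\le2\Lambda,\qquad\|\tilde Q-Q\|\le\varepsilon,\qquad J(x,\tilde Q)\le J'(x,Q)+\varepsilon .$$

*Proof.* By (2.3), $\mathbb E^Q|\theta^Q|_2^2\le C$, and so $\mathbb E^Q|\log D^Q_T|\le C$. Hence $\beta:=Q(D^Q_T>\Lambda)\le C/\log\Lambda$. Take $\Lambda$ so large that $\beta\le\frac12$, and set $\tilde Q=Q(\,\cdot\mid D_T^Q\le\Lambda)$. Then $D_T^{\tilde Q}\le2\Lambda$ and $\|\tilde Q-Q\|=\beta$.

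Let $v=\theta^{\tilde Q}-\theta^Q$. Under $\tilde Q$,
$$\frac\nu\sigma\int_0^tv_s\,dW_s^{\tilde Q}+\frac{\nu^2}{2\sigma^2}\int_0^tv_s^2\,ds=\log\frac{D^{\tilde Q}_t}{D^Q_t}\le-\log(1-\beta).$$
Localization gives $\mathbb E^{\tilde Q}|v|_2^2\le C\beta$. The pairs $(X^{x,\tilde Q}-\Delta,\theta^{\tilde Q})$ and $(X^{x,Q}-\Delta',\theta^Q)$ are thus at squared distance at most $d:=C(\beta+\Lambda\gamma^2)$ in $L^2(dt\otimes\tilde Q)$. Since $\ell$ is quadratic, $\ell+c_1\ge0$ and $\tilde Q\le Q/(1-\beta)$,
$$J(x,\tilde Q)+c_1T\le\frac{J'(x,Q)+c_1T}{1-\beta}+C(\sqrt d+d).$$
Choose $\Lambda$ large and then $\gamma$ small. ∎

The values $U^M(x)$ are bounded, because the costs of the strategy $\mathbb W$ are bounded. Lemma 6.6, applied in both directions, gives $U^M(x)\to U(x)$ and hence $\pi^M(x)\to\pi(x)$. Letting $\varepsilon$ tend to zero slowly with $M$, it also gives the following, for every $x$.

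> **(6.7)** If $Q^M$ has vanishing regret for $H^M$ at $x$, there is a minimizing sequence $(\tilde Q^M)$ for $H$ at $x$ with $\|\tilde Q^M-Q^M\|\to0$.

For $x\notin\mathcal N$, Theorem 4.1 and Lemma 6.1 conclude. ∎

### 6.6 Proof of Proposition 4.5

*Parts (a) and (b).* We may assume $J(x,\theta)<\infty$. Choose bounded non-anticipative functionals $\Delta^n$, continuous in the path, that converge to $\Delta$ in $L^2(dt\otimes(\mathbb W+\mathrm{Law}(P^\theta)))$. Let $J^n$ and $U^n$ correspond to $H^n=H_0+\int_0^T\Delta^n_tdP_t$. Each $J^n(x,\cdot)$ is continuous in $L^2$. So there are bounded simple processes $\theta^n\to\theta$ in $L^2$ with $J^n(x,\theta^n)\to J(x,\theta)$.

Write $\theta^n=\sum_j\xi_j1_{(t_j,t_{j+1}]}$. Consider the conditional law of $\xi_j$ given the quoted path up to $t_j$ and $\xi_0,\dots,\xi_{j-1}$. It can be generated by a Borel function of these data and of an independent uniform variable. Given these data and $\xi_j$, the price on $[t_j,t_{j+1}]$ is a Bachelier process with drift $\mu+\nu\xi_j$. Freezing the uniform variables therefore represents the joint law of price and inventory as a mixture of strategies in the sense of Section 2.1. Hence $J^n(x,\theta^n)\ge U^n(x)$, and Theorem 4.4 gives (a).

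In case of equality, the mean regret of these strategies for $H^n$ tends to zero. By Theorem 4.4, price and inventory under $\theta^n$ converge in law to $(P,X^{x,Q^x})$ under $Q^x$. They also converge to $(P^\theta,X)$. The two limits have the same law, which proves (b).

*Part (c).* By Lemma 6.6 with $H'=H$, there is a nearly optimal $Q$ with bounded density. Let $\tau_n$ be the first time at which $\int(\theta^Q)^2dt$ reaches $n$, capped at $T$. Switching to $\mathbb W$ at $\tau_n$ raises the cost by at most
$$C\,\mathbb E^Q\big(1_{\{\tau_n<T\}}(1+\sup_tX_t^2)\big)+C\,\mathbb E^{\mathbb W}\big(D^Q_{\tau_n}1_{\{\tau_n<T\}}|\Delta|_2^2\big).$$
This tends to zero, because $D^Q_{\tau_n}1_{\{\tau_n<T\}}$ is bounded and has mean $Q(\tau_n<T)\to0$. We may therefore assume that $|\theta^Q|_2$ is bounded $\mathbb W$-a.s.

On each interval of a uniform grid, replace $\theta^Q$ by its average over the previous interval, and by zero on the first. These speeds are bounded, keep the bound on $|\cdot|_2$, and converge to $\theta^Q$ as the grid is refined. Their densities converge in every $L^s(\mathbb W)$ with $s<\infty$. By the Burkholder–Davis–Gundy inequality, $|\Delta|_2^2\in L^{r/2}(\mathbb W)$, so the costs converge. Such a rule can be implemented on any probability space by solving (2.1) interval by interval. ∎

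### 6.7 Proof of Theorem 5.1

Here $\mu=0$, so $\ell=q$, and the initial inventory is $0$. Put $b=\sqrt{\kappa/(2\eta)}$. The Euler–Lagrange equation of $\int q(y,\dot y)dt$ is $\ddot y=b^2y$.

*Step 1: the payoff (5.1).* Its delta is $N\operatorname{sign}(P_{t_2}-P_{t_1})1_{\{t>t_2\}}$. Consider the deterministic functional
$$I(y)=\int_0^Tq(y_t-1_{\{t>t_2\}},\dot y_t)\,dt,\qquad y_0=0 .$$
It has a unique minimizer $y^*$, and $I(y)\ge I(y^*)+c_0|\dot y-\dot y^*|_2^2$.

Given $y_{t_2}=z$, the minimal costs before and after $t_2$ are $K_1z^2$ and $K_2(z-1)^2$, with $K_1,K_2>0$. Hence $y^*_{t_2}>0$, and $y^*$ is a positive multiple of $\sinh(bt)$ on $[0,t_2]$.

Under the deterministic speed $N\dot y^*$, the probability that $P_{t_2}>P_{t_1}$ tends to one as $N\to\infty$. Thus $U(0)\le N^2(I(y^*)+o(1))$. Conversely, the inequality for $I$, applied path by path to $\pm X/N$, gives
$$J(0,Q)\ge N^2I(y^*)+\frac{c_0}{t_1}\,\mathbb E^Q\big(|X_{t_1}|-Ny^*_{t_1}\big)^2 .$$
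We can therefore fix $N$ so large that every minimizing sequence satisfies
$$\limsup_nQ^n\big(|X_{t_1}|\le\tfrac12Ny^*_{t_1}\big)\le\tfrac12. \tag{6.8}$$

*Step 2: polynomial approximations.* For $0<\varepsilon\le T^{-2}$, choose polynomials $\phi_\varepsilon,\psi_\varepsilon$ bounded by $2$ on $[0,T]$. We require that they converge almost everywhere to $1_{(t_1,t_2)}$ and $1_{(t_2,T)}$ as $\varepsilon\to0$, and that
$$|\phi_\varepsilon(t)|,\ |\psi_\varepsilon(t)|\le\varepsilon t^2,\qquad t\le t_1. \tag{6.9}$$
To construct them, approximate the indicator by a continuous $f$ with values in $[0,1]$ that vanishes on $[0,t_1]$. Then approximate $f(t)/t^2$ uniformly within $\varepsilon$ by a polynomial, and multiply by $t^2$.

For a non-zero odd polynomial $\Phi$, set
$$A_t=\int_0^t\phi_\varepsilon(s)\,dP_s,\qquad\Delta_t=\psi_\varepsilon(t)\Phi(A_t),\qquad H^{\Phi,\varepsilon}=\int_0^T\Delta_t\,dP_t .$$
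By Lemma 3.1 this is a signature payoff, and $\Delta_0=0$. As $\varepsilon\to0$, it converges in $L^2(\mathbb W)$ to $\Phi(P_{t_2}-P_{t_1})(P_T-P_{t_2})$. These payoffs in turn approximate (5.1), since odd polynomials are dense among odd functions in Gaussian $L^2$.

Reflecting the path about $S_0$ changes the signs of $\Delta$, $\theta$ and $X$, and preserves the cost. An optimal strategy that is unique must be invariant under this reflection.

*Step 3: an invariant optimal strategy waits.* We claim that, if $Q$ is optimal for $H^{\Phi,\varepsilon}$ and invariant, then
$$\mathbb E^Q(1\wedge|X_{t_1}|)\le C_\Phi\sqrt\varepsilon. \tag{6.10}$$
In this step, constants may depend on $\Phi$ and $t_1$, but not on $\varepsilon$ or $t$. Let $U_0$ be the optimal cost. Then $0\le U_0\le J(0,\mathbb W)\le C$.

Fix $t\in(0,t_1]$ and put $\xi_t=X_t/\sinh(bt)$ and $y_s=\xi_t\sinh(bs)$ for $s\le t$. Define
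$$\Theta_t=\int_0^t(\theta_s-\dot y_s)^2ds,\qquad\Gamma=\mathbb E^Q\Big(\int_0^T\ell\,ds\,\Big|\,\mathcal F_t\Big),\qquad\Xi=\sup_{s\le t}\Big|\int_0^s\phi_\varepsilon\,dW^Q\Big| .$$
Then $\mathbb E^Q\Gamma=U_0$. By (6.9), every $L^r(Q)$-norm of $\Xi$ is at most $C_r\varepsilon t^2$.

For $Q$-almost every $\omega$ with $\Gamma(\omega)\le U_0+1$, we build a competitor. On $[0,t]$ it trades at the deterministic speed $\dot y(\omega)$. After $t$, its price increments are independent of the past and have the law they have under $Q(\cdot\mid\mathcal F_t)(\omega)$. After $t$, speed and inventory are thus unchanged as functions of these increments. The process $A$ is shifted by a random variable $\beta$ that is independent of them.

Since $\Gamma(\omega)\le C$, (2.3) bounds $\int_0^t\theta_s^2ds$ and hence $\int_0^t\dot y_s^2ds$. It also bounds the conditional $L^2$-norms of $\theta$, $X$ and $\Delta$ on $[t,T]$. In particular $\sup_{s\le t}|A_s(\omega)|\le C(\varepsilon t^2+\Xi(\omega))$, and every $L^r$-norm of $\beta$ satisfies a bound of the same form. Let $d=\deg\Phi$. We compare the costs on the two time intervals.

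- *On $[0,t]$.* By (6.9), replacing the delta by zero changes the original cost by at most $C\varepsilon t^2(1+\Xi)^{2d}$. It changes the expected cost of the competitor by at most $C\varepsilon t^2$. With zero delta, the competitor saves at least $c_0\Theta_t$, because $y$ is the extremal with the same endpoints as $X$.
- *On $[t,T]$.* All derivatives of $\Phi$ are bounded by $C(1+|\Phi|)$. By Taylor's formula, the shift changes $\Delta_s$ by at most $C|\beta|(1+|\beta|)^{d-1}(1+|\Delta_s|)$. The expected cost therefore changes by at most $C(\varepsilon t^2+\Xi)(1+\Xi)^{2d}$.

The competitor costs at least $U_0$. Hence
$$1\wedge c_0\Theta_t\le\Gamma-U_0+C(\varepsilon t^2+\Xi)(1+\Xi)^{2d}.$$
This inequality is trivial on $\{\Gamma>U_0+1\}$, so it holds almost surely. Taking expectations gives $\mathbb E^Q(1\wedge c_0\Theta_t)\le C\varepsilon t^2$.

Now $|\xi_{t/2}-\xi_t|=|X_{t/2}-y_{t/2}|/\sinh(bt/2)\le C\sqrt{\Theta_t/t}$. Consequently,
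$$\mathbb E^Q\big(1\wedge|\xi_{t/2}-\xi_t|\big)\le C\sqrt{\varepsilon t}.$$
Sum over $t=2^{-j}t_1$. The sequence $\xi_{2^{-j}t_1}$ converges almost surely to a limit $\xi_0$, and $\mathbb E^Q(1\wedge|\xi_{t_1}-\xi_0|)\le C\sqrt\varepsilon$. Since $Q\ll\mathbb W$, Blumenthal's zero-one law shows that $\xi_0$ is constant. Invariance forces $\xi_0=0$, which proves (6.10).

*Step 4: conclusion.* Choose $\Phi_M$ and then $\varepsilon_M$ so that $H^M:=H^{\Phi_M,\varepsilon_M}$ converges to (5.1) in $L^2(\mathbb W)$ and $C_{\Phi_M}\sqrt{\varepsilon_M}\to0$.

Suppose that $H^M$ has a unique optimal strategy $Q^M$ for infinitely many $M$. Along this subsequence, (6.10) gives $X_{t_1}\to0$ in $Q^M$-probability. By (6.7) and (6.2), the same holds along a minimizing sequence for (5.1). This contradicts (6.8).

Hence, for all large $M$, the signature payoff $H^M$ has at least two optimal strategies at $0$. By Theorem 4.1, its price is not differentiable there. ∎
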